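\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\SK}{\mathrm{SK}}
\begin{document}

\begin{center}
{\large\bf Mean-field theory for spin glasses with site disorder:\\
ring correlations and the free energy at all temperatures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study Ising models with couplings $J_{ij}=K(x_i,x_j)/N$, where the site variables $x_i$ are independent and identically distributed and the kernel $K$ may change with $N$. We assume that $K$ is bounded as an operator, that the correlations of the couplings around rings converge, that strong bonds are negligible, and that rings of two and four spins factorize when weighted by functions of the sites. We prove that, at every temperature, the free energy is that of a Gaussian model determined by the ring correlations, supplemented by an optimally chosen sublattice mean field. As one consequence, the Parisi constant gives the maximum cut of random induced subgraphs of sufficiently good expanders, such as a growing but vanishing fraction of a Paley graph. As another, the Hopfield model has the same free energy for all binary patterns that are i.i.d.\ over neurons, orthonormal, and have concentrated quadratic forms. Four-wise independent patterns are an example.
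\end{abstract}

\section{Introduction}

A network of $N$ neurons has about $N^2/2$ synapses, but in a model of memory these are not separate pieces of information. Each synapse is computed from the activities of its two neurons during learning. The disorder thus lives on the sites, and the bonds inherit correlations from it.

The standard example is the Hopfield model \cite{Hop}, whose phase diagram was obtained with replicas by Amit, Gutfreund and Sompolinsky \cite{AGS}. It should be contrasted with the Sherrington--Kirkpatrick (SK) model \cite{SK}, where the bonds are independent. The free energy of the latter is given by the Parisi formula \cite{Tal06} and is insensitive to the distribution of a bond \cite{CH}.

Nakanishi and Takayama \cite{NT} asked how the correlations of the Hopfield model alter the theory of Thouless, Anderson and Palmer (TAP) \cite{TAP}. In Plefka's expansion \cite{Ple} they kept one new family of terms, the rings
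\[
J_{i_1i_2}J_{i_2i_3}\cdots J_{i_ni_1}\,(1-m_{i_1}^2)\cdots(1-m_{i_n}^2).
\]
They summed the rings after replacing each $m_i^2$ by its average $q$, and found the spin-glass transition at $T_{\rm SG}=1+\sqrt\alpha$ for $\alpha N$ patterns. Rings also dominate the expansion for rotationally invariant couplings \cite{PP,Mai}. All these arguments start from infinite temperature. They leave open whether rings are the only correlations that matter in the ordered phases.

The rigorous results at low temperature rely on special structure. Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{Ali} recently solved the Hopfield model with independent binary or Gaussian patterns; the Gaussian case was also announced in \cite{CCM}. Couplings with Haar eigenvectors are treated in \cite{OAI}. Universality over a class of structured matrices is known at high temperature \cite{Fan}.

In this paper we answer the question for couplings $J_{ij}=K(x_i,x_j)/N$ with i.i.d.\ site variables. Neither the space of the $x_i$ nor the kernel has any prescribed form. We assume that $K$ is bounded as an operator, that the ring averages converge, that strong bonds are negligible, and that the replacement made in \cite{NT} is legitimate for rings of two and four spins. Theorem~\ref{main} then shows that, at every temperature, the correlations act on the free energy in just two ways. The rings determine a Gaussian model. The remaining effect is an ordinary mean field on finitely many sublattices, which describes condensed patterns.

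Section 2 contains the theorem and its proof. In section 3 we obtain the Parisi formula for vertex samples of expanders, and the free energy and $T_{\rm SG}$ of Hopfield models with dependent patterns. Section 4 compares the results with earlier work. The auxiliary estimates are proved in the appendices.

\section{Derivation of the Free Energy}

For a symmetric matrix $A$ and spins $\sigma\in\{\pm1\}^N$, put
\[
H_A(\sigma)=\sum_{i<j}A_{ij}\sigma_i\sigma_j,\qquad
F(A)=\frac1N\ln\sum_\sigma P_0(\sigma)\,e^{\beta H_A(\sigma)} .
\]
Here $\beta=1/T$, and $P_0$ is any non-random probability measure. It may contain external fields, constraints or further interactions. We call $F$ the free energy, omitting the factor $-T$.

For each $N$ let $(\Omega,\pi)$ be a standard probability space. We take it atomless, by appending a uniform variable if necessary, and write $\pi(f)=\int f\,d\pi$. Let $K\in L^2(\pi\otimes\pi)$ be real and symmetric, and let $x_1,\dots,x_N$ be independent with law $\pi$. The integral operator on $L^2(\pi)$ is also denoted by $K$, its norm by $\|K\|$, and its eigenvalues and orthonormal eigenfunctions by $\lambda_\mu,\phi_\mu$. The couplings are
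\begin{equation}
J_{ij}=\frac1NK(x_i,x_j)=\frac1N\sum_\mu\lambda_\mu\phi_\mu(x_i)\phi_\mu(x_j).
\end{equation}
Every such model is therefore a Hopfield model with weighted patterns. The patterns are orthogonal, but in general far from independent. We assume the following as $N\to\infty$.
\begin{itemize}
\item[(A)] $\|K\|\le\lambda_*$ for a constant $\lambda_*$, and for each $n\ge2$
\[
N^{n-1}\E[J_{12}J_{23}\cdots J_{n1}]=N^{-1}\Tr K^n\to c_n .
\]
\item[(B)] $N\,\E[J_{12}^2;\,|J_{12}|>\epsilon]\to0$ for every $\epsilon>0$.
\item[(C)] For $n=2$ and $n=4$, uniformly over functions $|f_a|\le1$,
\[
N^{n-1}\E[J_{12}\cdots J_{n1}f_1(x_1)\cdots f_n(x_n)]-c_n\pi(f_1)\cdots\pi(f_n)\to0 .
\]
\end{itemize}
With $f_a=1-m^2$, condition (C) is the averaged form of the substitution $m_i^2\to q$.

By (A), the measures $N^{-1}\sum_\mu\lambda_\mu^2\delta_{\lambda_\mu}$ converge weakly to the measure $\nu$ with moments $\int\lambda^{n-2}d\nu=c_n$. Put $\gamma=\nu(\{0\})$. For each $N$ choose any finite list of non-zero points $\lambda_\mu^\circ$ in the support of $\nu$, such that $N^{-1}\sum_\mu(\lambda^\circ_\mu)^2\delta_{\lambda^\circ_\mu}\to\nu-\gamma\delta_0$. The Gaussian model with ring correlations $c_n$ is
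\begin{equation}
J^\nu_{ij}=J^{\SK}_{ij}+\frac1N\sum_\mu\lambda_\mu^\circ g_i^\mu g_j^\mu,\qquad
J^{\SK}_{ij}=\sqrt{\gamma/N}\,g_{ij},
\end{equation}
where the $g_{ij}$ ($i<j$) and $g_i^\mu$ are independent standard Gaussians, independent of the $x_i$.

Let $\Pi_k$ be the set of partitions of $\Omega$ into at most $k$ cells of equal measure. For $\cP\in\Pi_k$, let $J_{ij}^{\cP}$ be the conditional expectation of $J_{ij}$ given the cells of $x_i$ and $x_j$. These are Curie--Weiss couplings between at most $k$ sublattices.

\begin{theorem}\label{main}
Assume {\rm (A), (B)} and {\rm (C)}. For every $\beta>0$ and every sequence of measures $P_0$,
\begin{equation}\label{formula}
\lim_{k\to\infty}\limsup_{N\to\infty}\;
\E\Big|\,F(J)-\sup_{\cP\in\Pi_k}\E F(J^{\cP}+J^\nu)\Big|=0 .
\end{equation}
\end{theorem}

The proof splits the patterns according to their weight. The weak ones produce SK couplings. For the strong ones, we show that the cavity field can be non-Gaussian only through one of $e^{o(N)}$ directions. Each configuration sees only boundedly many of these, and they define its partition.

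By Lemma~\ref{norms}(i) and the Efron--Stein inequality, $N^{-1}\max|H_J|$ is bounded in $L^2$. It is thus enough to prove \eqref{formula} in probability. Fix $\epsilon>0$. Terms $O(\epsilon)$ below have constants depending only on $\beta$ and $\lambda_*$.

\subsection*{Strong and weak patterns}

Take a small $\eta\le\min(\epsilon,1)$. Collect the eigenfunctions with $|\lambda_\mu|>\eta$ in a vector $\phi:\Omega\to\R^p$. Then $p=O(N)$ and $\pi(\phi\phi^{\sf T})=I$. Apply (C) with $n=4$, $f_2=f_4=1$ and $f_1=f_3$ of mean zero. This gives $\|Kf_1K\|_{\HS}^2=o(N)$, and hence
\begin{equation}\label{Q0}
\sup_{|f|\le1}\big\|\pi(f\phi\phi^{\sf T})-\pi(f)I\big\|_{\HS}=o(\sqrt N).
\end{equation}
By duality, \eqref{Q0} is equivalent to
\begin{equation}\label{Q}
\pi\big(|\phi\cdot B\phi-\Tr B|\big)\le o(\sqrt N)\,\|B\|_{\HS}\quad\text{uniformly over matrices }B .
\end{equation}

Cover $\{\eta<|\lambda|\le\lambda_*\}$ by $d$ disjoint intervals of length at most $\eta^2$. Choose their end points, including $\pm\eta$, away from the atoms of $\nu$ and from all the $\lambda_\mu^\circ$. Rounding the weights to the midpoints gives the strong kernel $K^s(x,y)=\phi(x)\cdot\Lambda\phi(y)$, where $\Lambda$ is diagonal with eigenspaces $E_1,\dots,E_d$. Each ratio $\dim E_r/N$ converges, and we call $E_r$ \emph{extensive} if the limit is positive. Let $\Lambda_0$ equal $\Lambda$ on the extensive spaces and zero on the others. Let $g_i$ be independent standard Gaussian vectors in the sum of the extensive spaces, and put $J^g_{ij}=g_i\cdot\Lambda_0g_j/N$.

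Choose $\eta_N\to0$ so slowly that $N^{-1}\sum_{|\lambda_\mu|\le\eta_N}\lambda_\mu^2\to\gamma$. The patterns in this sum form the weak kernel $K^w$. The remainder $K-K^s-K^w$ has norm at most $\eta$, and its squared Hilbert--Schmidt norm is at most $N[\eta^2c_2+\nu(0<|\lambda|\le\eta)+o(1)]$. By Lemma~\ref{norms}(i), removing it changes $F$ by at most $\epsilon$ in $L^1$ when $\eta$ is small. In Appendix B we prove
\begin{equation}\label{weak}
F(J^s+J^w)-F(J^s+J^{\SK})\to0\quad\text{in probability},
\end{equation}
where $J^s,J^w$ are the couplings defined by $K^s,K^w$.

The same rounding and removal turn $J^\nu$ into $J^g+J^{\SK}$, except that each extensive class has $o(N)$ more or fewer patterns. This does not affect $\E F$ in the limit. Indeed, by convexity, the change caused by extra patterns lies between the mean values of their contribution to $\beta H/N$ before and after they are added. The first value is zero. The second is $o(1)$, because the patterns of a class are exchangeable. It remains to compare $J^s+J^{\SK}$ with $J^{\cP}+J^g+J^{\SK}$.

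\subsection*{Regular configurations}

The main tool is the following inverse form of the central limit theorem, proved in Appendix C.

\begin{proposition}\label{inverse}
Let $p=O(N)$, $\pi(\phi\phi^{\sf T})=I$, and assume \eqref{Q}. To each complex function $|f|\le1$ one can attach a set $\cV_f$ of unit vectors, with $\sup_f\ln|\cV_f|=o(N)$, as follows. For all $r,\kappa>0$ there is $\delta=\delta(r,\kappa)>0$ such that, for large $N$ and all $f$,
\begin{equation}\label{inv}
\big|\pi(fe^{\ii(z+w)\cdot\phi})-e^{-|w|^2/2}\pi(fe^{\ii z\cdot\phi})\big|\le\kappa
\end{equation}
whenever $|z|,|w|\le r$ and $|w\cdot v|\le\delta$ for all $v\in\cV_f\cup\{z\}$.
\end{proposition}

For $\cP\in\Pi_k$, let $\cV_\cP$ consist of the projections onto $E_1,\dots,E_d$ of the following vectors:
\begin{itemize}
\item the elements of $\cV_f$, for all $\cP$-measurable $f$ with values in $\{\pm1,\pm\ii\}$;
\item the vectors $\pi(f\phi)$, for all $\cP$-measurable $f$ with values $\pm1$;
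\item a $1/2$-net of the unit sphere of each non-extensive $E_r$.
\end{itemize}
This is a set of $e^{o(N)}$ vectors of length at most one. Put $\|w\|_\cP=\max_{v\in\cV_\cP}|v\cdot w|$. The matrices $\Lambda$ and $\Lambda_0$ increase this seminorm by a factor at most $\|\Lambda\|$.

Divide the sites into $L\ge1/\epsilon$ blocks $B$ of nearly equal size. By Lemma~\ref{norms}, for large $L$ there are a finite function $\omega(R)\downarrow0$ and an event $\mathcal E$ of probability at least $1-\epsilon$ with two properties. First, deleting the couplings inside blocks changes $H_{J^s}$ and $H_{J^g}$ by at most $\epsilon N$. Second,
\begin{equation}\label{tame}
\sup_{|v|\le1}\frac1N\sum_i(|v\cdot\chi_i|-R)_+\le\omega(R)\qquad(R\ge0)
\end{equation}
for $\chi_i=\phi(x_i)$ and for $\chi_i=g_i$.

Call $\cP$ \emph{balanced} if each cell $A$ contains at most $2N\pi(A)/L$ of the points $x_i$ of each block. For fixed $k$ this fails with probability at most $e^{-cN}$. Let $\bar\phi_i$ be the mean of $\phi$ over the cell of $x_i$, and let $\psi_i=\phi(x_i)-\bar\phi_i$. For balanced $\cP$ we have $N^{-1}\sum_i(v\cdot\bar\phi_i)^2\le2|v|^2$. After enlarging $\omega$, independently of $k$, we may therefore use \eqref{tame} for every family $\chi$ that equals $\psi$ on some blocks and $g$ on the others. For such a family define
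\[
R_B^\chi(\sigma)=\frac1N\sum_{i\in B}\sigma_i\chi_i,\qquad
H_\chi=N\sum_{B<B'}R^\chi_B\cdot\Lambda_0R^\chi_{B'} .
\]
We say that $\sigma$ is \emph{$\delta$-regular} for $\cP$ if $\|R_B^\psi\|_\cP\le\delta$ for every $B$.

The sublattice magnetization of a block is the function
\[
m_B=\sum_{A\in\cP}\frac{1_A}{N\pi(A)}\sum_{i\in B,\;x_i\in A}\sigma_i .
\]
It satisfies $N^{-1}\sum_{i\in B}\sigma_i\phi(x_i)=\pi(m_B\phi)+R_B^\psi$, and $|m_B|\le2/L$ if $\cP$ is balanced. On $\mathcal E$, for balanced $\cP$ and $\delta$-regular $\sigma$, we have
\begin{equation}\label{split}
|H_{J^s}-H_{J^\cP}-H_\psi|\le\big(O(\epsilon)+C\delta\big)N+O(k),
\end{equation}
with $C$ independent of $k$. To see this, delete the couplings inside blocks and expand. With $m=\sum_Bm_B$, the terms containing only the $m_B$ give $\frac N2\langle m,K^sm\rangle+O(N/L)$. On the other hand $H_{J^\cP}=\frac N2\langle m,Km\rangle+O(k)$, and $\|K-K^s\|\le\eta$. The cross terms are controlled by the second group of vectors in $\cV_\cP$. The third group allows $\Lambda$ to be replaced by $\Lambda_0$.

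\begin{lemma}\label{cover}
For each $\delta>0$ there are $k_0$ and a non-random family of $e^{o(N)}$ partitions in $\Pi_{k_0}$ with the following property. If $\mathcal E$ occurs and all these partitions are balanced, every $\sigma$ is $\delta$-regular for one of them.
\end{lemma}

\begin{proof}
Given $\cP$ and $v\in\cV_\cP$, cut each cell into $l$ parts of equal measure along the quantiles of $v\cdot\phi$. Call the result $\cP'$, with residuals $\psi_i'$ and magnetizations $m'_B$. Clip $v\cdot\phi$ at $\pm R$. Its oscillations over the parts of one cell add up to at most $2R$. For balanced $\cP'$ this gives
\[
\frac1N\sum_i|v\cdot\psi_i'|\le\omega(R)+\frac1{2R}+\frac{4R}l\le\frac\delta2
\]
for suitable $R$ and $l$, independent of $\cP$. If $|v\cdot R_B^\psi|>\delta$, it follows that $|\pi((m_B'-m_B)\,v\cdot\phi)|>\delta/2$. Since $m_B$ is the conditional expectation of $m'_B$, the sum $\sum_B\|m_B\|^2$ then increases by at least $\delta^2/4$. This sum never exceeds $4$. The required family consists of all partitions reached from the trivial one in at most $1+16/\delta^2$ such refinements.
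\end{proof}

\subsection*{Replacement of a block}

Let $Z_\chi(\delta)$ be the sum of $P_0(\sigma)\exp\beta(H_{J^{\SK}}+H_{J^\cP}+H_\chi)$ over the configurations with $\max_B\|R_B^\chi\|_\cP\le\delta$.

\begin{lemma}\label{block}
For all $\delta',\epsilon'>0$ there is $\delta\in(0,\delta')$, independent of $k$, with the following property. If $\cP\in\Pi_k$ and the families $\chi,\chi'$ differ on one block, then
\[
Z_\chi(\delta)\le e^{\epsilon'N}Z_{\chi'}(\delta')
\]
on $\mathcal E$, apart from an event of probability $e^{-cN}$. Here $N$ is large and $c>0$ is uniform over $\Pi_k$.
\end{lemma}

\begin{proof}
Let $B$ be the block. Condition on $J^{\SK}$, on the cells of all sites, and on the $\chi_i$ outside $B$. We may assume that $\cP$ is balanced. Let $\mathcal S$ be the set of configurations that satisfy the $\delta$-constraint on the other blocks. The field acting on $B$ is given by $w_\sigma=\beta\Lambda_0\sum_{B'\ne B}R_{B'}^\chi$. On $\mathcal E$, and for $\sigma\in\mathcal S$, we have $|w_\sigma|\le C$ and $\|w_\sigma\|_\cP\le C\delta$. These bounds involve only the conditioned variables.

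Write $[t]_R$ for $t$ clipped at $\pm R$. Choose $R'$ with $\omega(R')\le\delta'/4$ and $1/R'\le\delta'/4$. Put $s=\delta'/(4R'^2)$ and $\epsilon_1=\min(\epsilon',s\delta')/8$. By \eqref{tame}, choose $R$ so that clipping the fields $w_\sigma\cdot\chi_i$ or $w_\sigma\cdot\chi'_i$ changes the exponent by at most $\epsilon_1N$. For $v\in\pm\cV_\cP\cup\{0\}$ let
\[
W_\chi(v)=\ln\sum_{\sigma\in\mathcal S}P_1(\sigma)\exp\sum_{i\in B}\sigma_i\big([w_\sigma\cdot\chi_i]_R+s[v\cdot\chi_i]_{R'}\big),
\]
where $P_1$ contains all the other weights. Define $\tilde W_\chi(v)$ by replacing $w_\sigma\cdot\chi_i$ with $w_\sigma\cdot\tilde g_i$, where $\tilde g$ is a fresh copy of $g$. The term $v\cdot\chi_i$ is kept.

We compare the two by Lemma~\ref{replace}. Its hypothesis asks that
\begin{equation}\label{cf}
\frac1N\sum_{i\in B}\big|\E e^{\ii(z+w)\cdot\chi_i}-e^{-|w|^2/2}\,\E e^{\ii z\cdot\chi_i}\big|
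\end{equation}
be small, when $z$ is a bounded multiple of $v$ and $w$ is a bounded combination of boundedly many $w_\sigma$. For Gaussian $\chi_i$, each term is at most $|z\cdot w|=O(\delta)$. For $\chi_i=\psi_i$, balance bounds \eqref{cf} by
\[
2\sum_{A\in\cP}\Big\{|w\cdot\pi(1_A\phi)|+\big|\pi(1_Ae^{\ii(z+w)\cdot\phi})-e^{-|w|^2/2}\pi(1_Ae^{\ii z\cdot\phi})\big|\Big\}.
\]
The first sum equals $w\cdot\pi(f\phi)$ for a sign function $f$, and so is $O(\delta)$. The second is at most $\sqrt2$ times the left side of \eqref{inv}, for some $\cP$-measurable $f$ with values in $\{\pm1,\pm\ii\}$. Both are small when $\delta$ is small, independently of $k$. Hence, outside an exponentially unlikely event,
\begin{equation}\label{WW}
|W_\chi(v)-\tilde W_\chi(v)|\le\epsilon_1N\quad\text{for all }v,
\end{equation}
and likewise for $\chi'$. Note that $\tilde W_\chi(0)=\tilde W_{\chi'}(0)$.

It remains to restore the constraint on $B$. The variables $v\cdot\chi_i'$ are centred and independent of $\tilde g$, and their variances add up to at most $2N$. Hoeffding's lemma gives
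\[
\E\big[e^{\tilde W_{\chi'}(v)-\tilde W_{\chi'}(0)}\,\big|\,\tilde g\big]
\le\exp N\Big(\frac{s}{2R'}+\frac{s^2R'^2}2\Big)\le e^{s\delta'N/4}.
\]
By Markov's inequality and \eqref{WW}, we have $W_{\chi'}(v)\le W_{\chi'}(0)+(s\delta'/4+3\epsilon_1)N$ for all $v$, outside another exponentially unlikely event. If $v\cdot R_B^{\chi'}>\delta'$, then \eqref{tame} gives $\sum_{i\in B}\sigma_i[v\cdot\chi_i']_{R'}\ge3\delta'N/4$. Such configurations therefore carry a fraction at most $e^{-s\delta'N/8}$ of $e^{W_{\chi'}(0)}$. Summing over the $e^{o(N)}$ vectors $v$ and removing the clipping, we obtain
\[
Z_{\chi'}(\delta')\ge\tfrac12e^{W_{\chi'}(0)-\epsilon_1N}\ge\tfrac12e^{W_\chi(0)-3\epsilon_1N}\ge\tfrac12e^{-4\epsilon_1N}Z_\chi(\delta).\qedhere
\]
\end{proof}

\subsection*{Completion of the proof}

Choose $\delta_0$ so that $C\delta_0\le\epsilon$ in \eqref{split}. Applying Lemma~\ref{block} $L$ times gives $\delta\in(0,\delta_0)$, independent of $k$, such that
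\begin{equation}\label{chain}
Z_\psi(\delta)\le e^{\epsilon N}Z_g(\delta_0),\qquad Z_g(\delta)\le e^{\epsilon N}Z_\psi(\delta_0)
\end{equation}
on $\mathcal E$, up to exponentially small probability. Let $k\ge k_0$, with $k_0$ from Lemma~\ref{cover}.

The variable $F(J^\cP+J^g+J^{\SK})$ deviates from its mean by more than $\epsilon$ with probability at most $e^{-cN}$, uniformly over $\Pi_k$. Indeed, changing one cell label changes it by $O(k/N)$. As a function of the Gaussian variables it is $O(N^{-1/2})$-Lipschitz on the convex set where the matrix $(g_i)$ has norm $O(\sqrt N)$, and the complement of this set is exponentially unlikely.

For the upper bound, cover the configurations by Lemma~\ref{cover}, and use \eqref{split} and the first inequality in \eqref{chain}. There are only $e^{o(N)}$ partitions, so all the exceptional events can be excluded at once. With probability $1-\epsilon-o(1)$ we get
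\[
F(J^s+J^{\SK})\le\sup_{\cP\in\Pi_k}\E F(J^\cP+J^g+J^{\SK})+O(\epsilon).
\]

For the lower bound, fix a nearly optimal $\cP$. The function $H_g$ is unchanged when all the $g_i$ are rotated by a common orthogonal map of an extensive space $E_r$. Under the averaged Gibbs measure of $Z_g(\infty)$, the projection of $R_B^g$ on $E_r$ therefore has a uniform direction, independent of its length. The event $\{|R_B^g|\le\omega(0),\ \|R_B^g\|_\cP>\delta\}$ has probability at most $e^{o(N)-cN}$. On $\mathcal E$ we always have $|R_B^g|\le\omega(0)$, so $Z_g(\delta)\ge Z_g(\infty)/2$ there, up to probability $o(1)$. The second inequality in \eqref{chain} and \eqref{split} now give the reverse bound. This proves Theorem~\ref{main}.\hfill$\Box$

\section{Ground States and the Spin-Glass Transition Temperature}

We first consider the case where all rings longer than two vanish. Let $P_*=0.763\ldots$ be the Parisi constant, the limit of $N^{-1}\max H_{J^{\SK}}$ for $\gamma=1$.

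\begin{theorem}\label{sk}
{\rm (a)} Suppose that $\|K\|\to0$, that {\rm (B)} holds, and that {\rm (C)} holds for $n=2$ with $c_2=\gamma$. Then $\E|F(J)-\E F(J^{\SK})|\to0$ for every $\beta$ and every sequence $P_0$.

{\rm (b)} Consider regular graphs with $M$ vertices and degree $\rho M$, whose non-trivial adjacency eigenvalues have modulus at most $\lambda$. Let $N\to\infty$ through even values, with
\[
N\rho(1-\rho)\to\infty,\qquad \frac{N\lambda^2}{M^2\rho(1-\rho)}\to0 .
\]
Then the subgraph induced by a uniformly random set of $N$ vertices has maximum cut (upper sign) and minimum bisection (lower sign)
\[
\tfrac14\rho N^2\pm\big(\tfrac12P_*+o(1)\big)\sqrt{\rho(1-\rho)}\,N^{3/2}\quad\text{in probability}.
\]
\end{theorem}

For Paley graphs, and for Ramanujan graphs with $\rho\le1/2$, the second condition in (b) is simply $N=o(M)$. Some restriction of this kind is needed. For the whole Paley graph the eigenvalue bound gives $1/2$ in place of $P_*$.

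\begin{proof}
(a) Every ring with $n\ge3$, weighted or not, is $O(\|K\|^{n-2})$. Thus (A) and (C) hold with $\nu=\gamma\delta_0$. For balanced $\cP$ we have $|H_{J^\cP}|\le2N\|K\|+O(k)$, so the mean field disappears from \eqref{formula}.

(b) First draw the vertices independently. With $A$ the adjacency matrix, put
\[
K(x,y)=\sqrt N\,(A_{xy}-\rho)/\sqrt{\rho(1-\rho)} .
\]
The two conditions give (B) and $\|K\|\to0$. The identity $K(x,y)^2/N=1+(1-2\rho)K(x,y)/\sqrt{N\rho(1-\rho)}$ gives (C) for $n=2$, with $\gamma=1$. Apply (a) to $\pm K$, with $P_0$ uniform on all configurations or on bisections, and let $\beta\to\infty$. In each case $N^{-1}\max(\pm H_J)\to P_*$, because the SK ground state energy is unchanged by the bisection constraint \cite{DMS}. The size of the cut $\sigma$ is
\[
\tfrac14\rho\Big[N^2-\Big(\sum_i\sigma_i\Big)^2\Big]+\tfrac12\sqrt{N\rho(1-\rho)}\,\Big[\sum_{i<j}J_{ij}-H_J(\sigma)\Big].
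\]
The $J_{ij}$ are centred and uncorrelated, so their sum is $O(\sqrt N)$ in probability. This proves the formula for independent draws.

Finally $N/M\le\|K\|^2\to0$, so $N+o(N)$ independent draws contain $N$ distinct vertices with high probability. The first $N$ of these form a uniform subset. By Lemma~\ref{norms}(ii) and the decoupling in its proof, deleting or flipping $o(N)$ spins changes $H_J$ by $o(N)$. The formula carries over.
\end{proof}

We now return to the Hopfield model, with $P_0$ uniform. Let $\xi_1,\dots,\xi_N$ be independent copies of a vector $\xi\in\R^p$, where $p/N\to\alpha\in(0,\infty)$, and let $J_{ij}=\xi_i\cdot\xi_j/N$. The $p$ patterns may depend on each other. We require only that $\E\xi\xi^{\sf T}=I$ and
\begin{equation}\label{Y}
p^{-1}(\xi\cdot B\xi-\Tr B)\to0\quad\text{in probability, for all symmetric $B$ with }\|B\|\le1 .
\end{equation}
This is the usual hypothesis for the Marchenko--Pastur law with dependent entries \cite{BZ,Yas}. It holds for four-wise independent uniform signs, which can be generated from $O(\ln N)$ random bits per neuron.

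Let $\Gamma_N(b)$ be the mean free energy of the model with independent Gaussian patterns, in i.i.d.\ external fields distributed as $b$. Let $F_{\rm G}$ and $F_{\rm B}$ be the limiting free energies for independent Gaussian and independent uniform binary patterns. We use the following results of \cite[Theorems 1.1 and 1.3, Corollary 1.5]{Ali}. For constant $t$, the limit $\Gamma(t)$ of $\Gamma_N(t)$ exists and is given by a Parisi-type formula. Moreover
\begin{equation}\label{known}
F_{\rm G}=\Gamma(0),\qquad F_{\rm B}=\sup_{t\ge0}\{\Gamma(t)-\beta t^2/2\},\qquad F_{\rm B}=F_{\rm G}\ \text{ for }T\ge1 .
\end{equation}
(That paper retains the diagonal couplings, which add $\alpha\beta/2$.)

\begin{theorem}\label{hop}
Assume $\E\xi\xi^{\sf T}=I$ and \eqref{Y}. At every temperature, in $L^1$,
\begin{equation}\label{hopf}
F(J)=\sup_{m\in\R^p}\big\{\Gamma_N(m\cdot\xi)-\beta|m|^2/2\big\}+o(1),
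\end{equation}
and all limit points of $\E F(J)$ lie in $[F_{\rm G},F_{\rm B}]$. If the components of $\xi$ take the values $\pm1$, then $F(J)\to F_{\rm B}$.

For $T\ge1$, $F(J)$ converges to $F_{\rm G}$ for every such $\xi$. The limit equals
\begin{equation}\label{para}
-\tfrac12\alpha\,[\beta+\ln(1-\beta)]
\end{equation}
for $T\ge1+\sqrt\alpha$, and is strictly smaller for $1<T<1+\sqrt\alpha$.
\end{theorem}

Expression \eqref{para} is the ring sum of \cite[equation (31)]{NT} at $q=0$.

\begin{proof}
Here $K$ is a projection of rank $p$, so (A) holds with $c_n=\alpha$. For $B\ge0$, the variable $\xi\cdot B\xi/p$ is non-negative and approaches its mean in probability. Hence \eqref{Y} also holds in $L^1$, for $B\ge0$ and then for all symmetric $B$. If $\|B\|_{\HS}\le\sqrt N$, the part of $B$ with eigenvalues larger than $R$ in modulus has trace norm at most $N/R$. Letting $R\to\infty$ gives \eqref{Q} for $\phi=\xi$. Then (C) follows from \eqref{Q0}, and (B) from Lemma~\ref{bonds}.

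Apply Theorem~\ref{main}. With $\bar M=N^{-1}\sum_i\sigma_i\bar\phi_i$ we have
\[
H_{J^\cP}=N\max_m\{m\cdot\bar M-|m|^2/2\}+O(k).
\]
The maximum may be restricted to a bounded subset of a $k$-dimensional space. A finite net and concentration give
\[
\E F(J^\cP+J^\nu)=\sup_m\{\Gamma_N(m\cdot\bar\phi_1)-\beta|m|^2/2\}+o(1),
\]
uniformly over $\Pi_k$. Since $\Gamma_N$ is $\beta$-Lipschitz in $L^1$, only $|m|\le2$ matters. Jensen's inequality gives $\Gamma_N(m\cdot\bar\phi_1)\le\Gamma_N(m\cdot\xi)$. The partition into quantiles of $m\cdot\xi$ attains equality up to $O(k^{-1/2})$. This proves \eqref{hopf}.

The choice $m=0$ gives the lower bound $F_{\rm G}$. Appendix D shows that $\Gamma_N(m\cdot\xi)\le\Gamma_N(|m|)+o(1)$, which gives the upper bound $F_{\rm B}$. For binary $\xi$, take $m$ along a coordinate axis. The fields are then $\pm|m|$, and a gauge transformation removes their signs. The upper bound is thus attained.

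For $T\ge1$ the two bounds agree by \eqref{known}. The value \eqref{para} for $T\ge1+\sqrt\alpha$ is the known one for independent patterns \cite{Tal98}. The strict inequality for Gaussian patterns is announced in \cite{CCM}, and we include a short argument. By rotational invariance and Jensen's inequality, $F_{\rm G}$ is at most the spherical free energy
\[
\inf_{z\ge1+2\sqrt\alpha}\tfrac12\Big[\beta z-1-\ln\beta-\int\ln(z-\lambda)\,\varrho(d\lambda)\Big],
\]
where $\varrho$ is the Marchenko--Pastur law shifted by $-\alpha$. The derivative of this bound in $\beta$ is $(z-T)/2$. The minimizer is $z=T+\alpha/(T-1)$ for $T\ge1+\sqrt\alpha$, where the bound coincides with \eqref{para}. At lower temperature the minimizer stays at $1+2\sqrt\alpha$. The derivative of \eqref{para} then exceeds that of the bound by $(T-1-\sqrt\alpha)^2/[2(T-1)]>0$.
\end{proof}

The last expression contains the double root from which $T_{\rm SG}$ was read off in \cite{NT}.

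\section{Discussion}

Theorem~\ref{main} gives a non-perturbative meaning to the selection of rings in \cite{NT}. Only the rings of two and four spins are required to factorize, and no hypothesis is made on any other diagram beyond (A) and (B). The supremum over partitions cannot be omitted. Gaussian and binary patterns have the same rings, and yet $F_{\rm B}>F_{\rm G}$ at small $\alpha$ and $T$ \cite[Proposition 1.6]{Ali}. For a fixed kernel of finite rank we have $\nu=0$, and \eqref{formula} reduces to the sublattice theory of random-site models \cite{vH}.

The closest earlier result is the reduction of binary to Gaussian patterns in \cite{Ali}. There the patterns are independent, so the non-Gaussian directions are known beforehand: they involve a few large coordinates. In our setting there are no preferred coordinates, and the kernel may be indefinite and of infinite rank. Apart from its diagonal, the reference matrix $J^\nu$ is rotationally invariant, so it belongs to the type of model studied in \cite{OAI}. We have not used that work. Theorem~\ref{sk}(b) extends the formula of Dembo, Montanari and Sen \cite{DMS} from random graphs to vertex samples of deterministic ones.

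Related equivalences are known in statistical learning. Montanari and Saeed \cite{MS} assume a central limit theorem in all admissible directions. Wen et al.\ \cite{Wen} treat random features by conditioning on a prescribed low-dimensional subspace. Proposition~\ref{inverse} instead derives the exceptional directions from the concentration of quadratic forms. Its proof uses Eldan's notion of gradient complexity \cite{El18} and his decomposition of measures by stochastic localization \cite{El20}. Lemma~\ref{cover} is a version of the weak regularity lemma of Frieze and Kannan \cite{FK}.

The hypotheses exclude some natural models. Condition (B) excludes diluted systems of bounded degree. Condition (C) excludes inhomogeneous models such as the bipartite one, and models in which a finite fraction of the sites are duplicated. We obtain no rate of convergence. Our results concern the free energy; we have not derived TAP equations for individual states.

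In summary, under (A)--(C) site disorder at any temperature amounts to Gaussian disorder with the same ring correlations, together with a sublattice mean field.

\appendix
\section*{Appendix A. Two General Estimates}

We write $\varepsilon_i$ for independent uniform signs. Let $\Theta_\delta$ be the set of vectors in $[-1,1]^N$ with at most $\delta N$ non-zero entries. The first lemma uses the method of random submatrices, as in \cite{RV}.

\begin{lemma}\label{norms}
Let $D$ be a symmetric kernel with $\|D\|\le\lambda$ and $\|D\|_{\HS}^2\le s^2N$. Put $k_j=D(\cdot,x_j)/N$ and $A_{ij}=D(x_i,x_j)/N$.

{\rm (i)} If $|I|\le\theta N$, then
\[
\E\max_\sigma\Big\|\sum_{j\in I}\sigma_jk_j\Big\|\le\lambda\theta+2s\sqrt\theta,\qquad
\E\max_\sigma\Big|\sum_{i<j\in I}A_{ij}\sigma_i\sigma_j\Big|\le CN(\lambda\theta^2+s\theta^{3/2}).
\]

Suppose further that $\lambda,s$ are bounded and that $\|D(\cdot,x_1)\|^2/N$ is uniformly integrable. Let $I,I'$ be disjoint.

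{\rm (ii)} As $\delta\to0$, uniformly in $N,I,I'$,
\[
\E\max_{\tau\in\Theta_\delta}\Big\|\sum_j\tau_jk_j\Big\|\to0,\qquad
\frac1N\E\max_{\tau\in\Theta_\delta,\,\sigma}\sum_{i\in I,\,j\in I'}A_{ij}\tau_i\sigma_j\to0 .
\]

{\rm (iii)} As $R\to\infty$, uniformly in $N$, the quantities
\[
\max_\sigma\frac1N\sum_{i\in I}\Big(\Big|\sum_{j\in I'}A_{ij}\sigma_j\Big|-R\Big)_+,\qquad
\sup_{\|f\|\le1}\frac1N\sum_i\big(|Df(x_i)|-R\big)_+
\]
tend to zero in probability.
\end{lemma}

To obtain \eqref{tame}, take $D(x,y)=\phi(x)\cdot\phi(y)$. The uniform integrability follows from \eqref{Q} with $B=I$.

\begin{proof}
Let $\Psi$ be $1$-Lipschitz with $\Psi(0)=0$. For a fixed class of functions $u$, symmetrization and contraction \cite{LT} give
\begin{equation}\label{sym}
\E\sup_u\sum_{i\in I}\Psi(u(x_i))\le|I|\sup_u\pi(\Psi(u))+2\,\E\sup_u\sum_{i\in I}\varepsilon_iu(x_i).
\end{equation}
The first maximum in (i) equals $\sup_{\|f\|\le1}N^{-1}\sum_{j\in I}|Df(x_j)|$. By \eqref{sym} its mean is at most $\lambda\theta+2\E\|\sum_{j\in I}\varepsilon_jk_j\|\le\lambda\theta+2s\sqrt\theta$.

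Next let $I,I'$ be disjoint and put $v_\tau=\sum_{i\in I}\tau_ik_i$. Condition on the sites in $I$ and apply \eqref{sym} to those in $I'$. For any set of vectors $\tau$ this gives
\begin{equation}\label{bip}
\E\max_{\tau,\sigma}\sum_{i\in I,\,j\in I'}A_{ij}\tau_i\sigma_j\le|I'|\,\E\max_\tau\|v_\tau\|+2\,\E\max_\tau\sum_{i\in I}\tau_iY_i,
\end{equation}
where $Y_i=\sum_{j\in I'}\varepsilon_jA_{ij}$ and $\E Y_i^2\le s^2|I'|/N$. A sum over $i\ne j$ is four times the average, over uniformly random subsets $I$, of the sum over $i\in I$, $j\notin I$. This decoupling and \eqref{bip} prove the second bound in (i).

For (ii), expand $\|\sum\tau_jk_j\|^2$. The diagonal terms are small by uniform integrability. After decoupling, the others have the form $N^{-1}\sum_{i\in I}\tau_i\,Dv(x_i)$, where $v=\sum_{j\notin I}\tau_jk_j$. This is at most
\[
\delta R+\frac1N\sum_{i\in I}(|Dv(x_i)|-R)_+ .
\]
Condition on the sites outside $I$. Put $V=\max\|v\|$ and $R=\lambda V/\sqrt\delta$, and apply \eqref{sym}. The term $\delta R$ and the mean term together are at most $2\lambda V\sqrt\delta$. With $Y=\sum_{i\in I}\varepsilon_ik_i$, the remaining term is
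\[
2\,\E\max_\tau\sum_{j\notin I}\tau_j\langle Y,k_j\rangle\le2\Big(\delta N\sum_{j\notin I}\E\langle Y,k_j\rangle^2\Big)^{1/2}\le2\lambda s\sqrt\delta .
\]
This proves the first limit in (ii). The second follows from \eqref{bip}, whose last term is at most $2s\sqrt\delta N$.

For (iii), the two quantities at $R=0$ have bounded means, by (i) and \eqref{bip}. For large $R$, therefore, with high probability at most $\delta N$ terms are non-zero for any $\sigma$ or $f$. Their sum is bounded by (ii).
\end{proof}

The second lemma is a form of Lindeberg's method. Let $P_1$ be positive weights on a non-empty set $\mathcal S\subset\{\pm1\}^N$, and let $\Psi:\R^2\to\R$ be bounded and continuous. For random functions $U_i:\mathcal S\to\R^2$, independent over $i\in I$, put
\[
W(U)=\ln\sum_{\sigma\in\mathcal S}P_1(\sigma)\exp\sum_{i\in I}\sigma_i\Psi(U_i(\sigma)).
\]

\begin{lemma}\label{replace}
Let $U,U'$ be two such families, with $N^{-1}\sum_i\E(|U_i(\sigma)|+|U'_i(\sigma)|)\le C$ for all $\sigma$. For each $\epsilon>0$ there are $n$, a finite set $\mathcal T\subset(\R^2)^n$ and $\kappa,c>0$, depending only on $\epsilon,\Psi,C$, as follows. If
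\[
\frac1N\sum_i\Big|\E e^{\ii\sum_at_a\cdot U_i(\sigma^a)}-\E e^{\ii\sum_at_a\cdot U'_i(\sigma^a)}\Big|\le\kappa
\]
for all $t\in\mathcal T$ and $\sigma^1,\dots,\sigma^n\in\mathcal S$, then $|W(U)-W(U')|\le\epsilon N$ with probability at least $1-4e^{-cN}$.
\end{lemma}

\begin{proof}
Both variables concentrate by the bounded difference inequality, so it suffices to compare their means. Independently at each site, use $U_i$ with probability $u$ and $U_i'$ otherwise. The derivative of $\E W$ in $u$ is
\[
\sum_i\E\big[\ln\langle e^{\sigma_i\Psi(U_i)}\rangle_i-\ln\langle e^{\sigma_i\Psi(U_i')}\rangle_i\big],
\]
where $\langle\cdot\rangle_i$ is the Gibbs average with the $i$-th term omitted. Approximate the logarithm within $\epsilon/10$, on the relevant compact interval, by a polynomial of degree $n$. A monomial of degree $l$ contributes $\E\langle\Delta_i\rangle_i$, where
\[
\Delta_i(\sigma^1,\dots,\sigma^l)=\E\prod_{a\le l}e^{\sigma_i^a\Psi(U_i(\sigma^a))}-\E\prod_{a\le l}e^{\sigma_i^a\Psi(U'_i(\sigma^a))}.
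\]
We have $\langle|\Delta_i|\rangle_i\le e^{2n\|\Psi\|_\infty}\langle|\Delta_i|\rangle$, where the last average is the same for all $i$. It is thus enough to make $N^{-1}\sum_i|\Delta_i|$ uniformly small. Only finitely many bounded continuous functions of $(U_i(\sigma^a))_a$ occur. Each can be approximated on a large cube by a trigonometric polynomial with the same bound. The moment assumption controls the complement of the cube.
\end{proof}

\section*{Appendix B. Derivation of equation (\ref{weak})}

\begin{lemma}\label{bonds}
Under \eqref{Q}, the couplings $A_{ij}=\phi(x_i)\cdot\Lambda\phi(x_j)/N$ satisfy {\rm (B)} for any bounded symmetric $\Lambda$.
\end{lemma}

\begin{proof}
Add an independent site $x_0$. Write $\phi_j=\phi(x_j)$, and let $e_j$ be the indicator of $|\phi_j|^2\le2p+N$. By \eqref{Q} with $B=I$, we have $\E|\phi_0|^2(1-e_0)=o(N)$. Hence $N\E A_{01}^2(1-e_0e_1)\to0$. When $e_0e_1=1$, the coupling $A_{01}$ is bounded. It is therefore enough to show that $N\E[e_0q]\to0$, where $q=\mathbb P(e_1|A_{01}|>\epsilon\mid x_0)$.

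Apply \eqref{Q} to $B=N^{-1}\sum_{j=1}^N\varepsilon_je_j\Lambda\phi_j\phi_j^{\sf T}\Lambda$. Both $\E\|B\|_{\HS}^2$ and $\E(\Tr B)^2$ are $O(N)$. Thus
\[
\E\max_je_jA_{0j}^2\le\E\Big|\sum_j\varepsilon_je_jA_{0j}^2\Big|=N^{-1}\E|\phi_0\cdot B\phi_0|\to0 .
\]
The terms in the maximum are independent given $x_0$, so $Nq\to0$ in probability. By Chebyshev's inequality $Ne_0q$ is bounded, and the claim follows.
\end{proof}

We next show that, uniformly over $|f_1|,|f_2|\le1$,
\begin{equation}\label{wk}
N^{-1}\Tr(f_1K^wf_2K^w)-\gamma\pi(f_1)\pi(f_2)\to0,\qquad
N\E\min(|J^w_{12}|^2,|J^w_{12}|^3)\to0 .
\end{equation}
Take an auxiliary threshold $\eta'>0$ with $\nu(\{\pm\eta'\})=0$. Write $K=K'+K''+K^w$, where $K'$ contains the eigenvalues with $|\lambda_\mu|>\eta'$. Then $N^{-1}\|K''\|_{\HS}^2$ tends to $\nu(0<|\lambda|\le\eta')$, which is arbitrarily small. By \eqref{Q0} at threshold $\eta'$,
\[
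N^{-1}\Tr(f_1K'f_2K')=\nu(|\lambda|>\eta')\pi(f_1)\pi(f_2)+o(1).
\]
The cross terms between $K'$ and $K^w$ vanish, since $K'$ has trace norm $O(N)$ and $\|K^w\|\to0$. The first limit in \eqref{wk} now follows from (C) with $n=2$, on letting $\eta'\to0$. The second follows in the same way from (B) and Lemma~\ref{bonds}. The first limit also shows that $\|K^w(\cdot,x_1)\|^2/N\to\gamma$ in $L^1$, so Lemma~\ref{norms} applies to $K^w$.

Put $k_j=K^w(\cdot,x_j)/N$. Expand the exponential to second order. The linear term is bounded by $\|K^w\|/N$, and the others are controlled by \eqref{wk}. We obtain
\begin{equation}\label{step}
\sup_{|f|\le1,\;|\theta|\le C}\E\big|\pi(fe^{\ii\theta k_j})-e^{-\gamma\theta^2/2N}\pi(f)\big|=o(1/N).
\end{equation}

Let $I'$ be a set of sites. We claim that, in probability,
\begin{equation}\label{clt}
\sup_{u,\theta}\Big|\pi\big(e^{\ii u+\ii\sum_{j\in I'}\theta_jk_j}\big)-e^{-\gamma\sum_{j\in I'}\theta_j^2/2N}\pi(e^{\ii u})\Big|\to0 .
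\end{equation}
Here $u=z\cdot\phi$ with $|z|\le C$, and $\theta$ ranges over any fixed set of $e^{O(N)}$ vectors with entries bounded by $C$.

To prove this, fix $u,\theta$ and $\delta>0$. Start with $f=e^{\ii u}$ and visit the sites of $I'$ in order. Call $j$ good if the absolute value in \eqref{step}, with the current $f$ and with $\theta_j$, is at most $\delta/N$. In that case multiply $f$ by $e^{\ii\theta_jk_j}$; otherwise leave $f$ unchanged. Given the past, each site is bad with probability $o(1)$. The probability of more than $\delta N$ bad sites is therefore at most $2^No(1)^{\delta N}$, which decays faster than any exponential. We may take a union bound over all $\theta$ and over a $\delta$-net of the vectors $z$. When the sums in \eqref{clt} are restricted to good sites, the difference is at most $\delta$ by construction. Lemma~\ref{norms}(ii) shows that restoring at most $\delta N$ bad sites has a small effect, uniformly in their positions. Letting $\delta\to0$ proves \eqref{clt}.

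Finally, divide the sites into $L$ blocks and delete all couplings inside blocks. In both models of \eqref{weak} this costs $O(L^{-1/2})$, by Lemma~\ref{norms}(i) and the usual Gaussian bound. Treat the blocks in order. For the current block $B$, let $I'$ be the union of the later ones. We replace the weak couplings between $B$ and $I'$ by those of $J^{\SK}$. Condition on everything except these new couplings and the $x_i$ with $i\in B$. The field at $i\in B$ has a strong and a weak part. Before and after the replacement these are
\[
U_i(\sigma)=\Big(u_\sigma(x_i),\sum_{j\in I'}\sigma_jk_j(x_i)\Big),\qquad
U'_i(\sigma)=\Big(u_\sigma(x_i),\sum_{j\in I'}J^{\SK}_{ij}\sigma_j\Big),
\]
where $u_\sigma=N^{-1}\sum_{j\notin B}\sigma_jK^s(\cdot,x_j)$. By Lemma~\ref{norms}, with probability close to one these fields have uniformly bounded conditional first moments, and both components can be clipped at an arbitrarily small cost. Equation \eqref{clt} is the remaining hypothesis of Lemma~\ref{replace}. Each replacement thus changes $F$ by $o(1)$ in probability. Letting $L\to\infty$ proves \eqref{weak}.

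\section*{Appendix C. Proof of Proposition \ref{inverse}}

Put $D_f(z)=\pi\big(fe^{\ii z\cdot\phi}(z+\ii\phi)\big)$. Bessel's inequality gives $|D_f(z)|\le|z|+1$. Let $G$ be a standard Gaussian vector in $\R^p$. We shall prove that, for every $r$,
\begin{equation}\label{width}
\sup_{|f|\le1}\E\sup_{|z|\le r}|G\cdot D_f(z)|=o(\sqrt N).
\end{equation}

This implies the proposition. By Sudakov's inequality \cite{LT}, the real and imaginary parts of $D_f(z)$, $|z|\le j$, have a $1/j$-net of size $e^{o(N)}$. Let $\cV_f$ consist of the normalized non-zero points of these nets for $j\le j_N$, where $j_N\to\infty$ slowly. The function $\Phi(z)=e^{|z|^2/2}\pi(fe^{\ii z\cdot\phi})$ has gradient $e^{|z|^2/2}D_f(z)$. If $w$ is nearly orthogonal to $\cV_f$, then $\Phi$ is nearly constant on the segment from $z$ to $z+w$. When $z\cdot w$ is also small, this is \eqref{inv}.

Suppose that \eqref{width} fails. The inner supremum is at most $(r+1)|G|$. Along a subsequence there are then $\epsilon>0$, functions $f$ and a measurable $Z=Z(G)$ with $|Z|\le r$, such that
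\[
|G|^2\le CN,\qquad |G\cdot D_f(Z)|\ge2\epsilon\sqrt N
\]
with probability at least $\epsilon$. Multiply $f$ by a suitable power of $\ii$ and use the pigeonhole principle. We find a sub-event of probability at least $cN^{-3}$ on which $\operatorname{Re}G\cdot D_f(Z)\ge\epsilon\sqrt N$, and on which $|Z|^2$, $Z\cdot G/\sqrt N$ and $|G|^2/N$ are constant up to $1/N$.

Let $X=(X_1,X_2)$ have the law of $(\sqrt NZ,G)$ conditioned on this event. Let $a=\phi(x)/\sqrt N$, with $x\sim\pi$ independent of $X$, and put $U_k=X_k\cdot a$. For any $Y$ such that $(X,Y)$ is independent of $a$, we have
\begin{equation}\label{contra}
\epsilon\le\E\big|\big\langle e^{\ii U_1}(X_1\cdot X_2/N+\ii U_2)\big\rangle\big|,
\end{equation}
where $\langle\cdot\rangle$ averages over $X$ given $Y$, with $a$ fixed.

Take $Y=tX+W_t$, with $W$ a Brownian motion in $\R^{2p}$. Given $Y=y$, the law of $X$ is tilted by $e^{y\cdot X-t|X|^2/2}$. Let $m(y)$ be its mean and $A(y)=\nabla m(y)$ its covariance. As a process in $t$, the mean is a martingale with quadratic variation $\|A\|_{\HS}^2dt$. Hence $\int_0^\infty\E\|A\|_{\HS}^2dt\le\E|X|^2\le CN$. Fix a small $\tau>0$ and choose $t\in[\tau,2\tau]$ with $\E\|A(Y)\|_{\HS}^2\le CN/\tau$. Let
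\[
\Sigma_{kl}(y)=N^{-1}\Tr A_{kl}(y)=N^{-1}\big(\langle X_k\cdot X_l\rangle_y-m_k(y)\cdot m_l(y)\big),\qquad k,l\in\{1,2\},
\]
where $A_{kl}$ are the blocks of $A$. This is a bounded $2\times2$ covariance matrix.

Fix $s\in\R^2$, and put $h=(s_1a,s_2a)$ and $\Delta(y)=h\cdot A(y)h-s\cdot\Sigma(y)s$. By \eqref{Q} and isotropy,
\[
\E|\Delta(Y)|\to0,\qquad \E|A(Y)h|^2\le|s|^2\,\E\|A(Y)\|_{\HS}^2/N=O(1).
\]
Restrict to the event $|a|\le C$, whose probability tends to one. There $\Delta(Y)$ is bounded in $L^2$, and so tends to zero in $L^{3/2}$. Given $X$ and $a$, the law of $Y+uh$, $0\le u\le1$, has a density with respect to that of $Y$ whose third moment is $e^{3u^2|h|^2/t}=O(1)$. H\"older's inequality shows that, in probability,
\[
\int_0^1|\Delta(Y+uh)|\,du\to0,\qquad \int_0^1|A(Y+uh)h|\,du=O(1).
\]
The second bound says that $m$ moves by $O(1)$ along the segment. Since $|m|\le C\sqrt N$ and the $X_k\cdot X_l/N$ are nearly constant, $\Sigma$ moves by $o(1)$. Put $\tilde U=U-\langle U\rangle$. Taylor's formula gives
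\[
\ln\langle e^{s\cdot\tilde U}\rangle=\int_0^1(1-u)\,h\cdot A(Y+uh)h\,du=\tfrac12s\cdot\Sigma(Y)s+o(1)
\]
in probability, for every $s$.

Along a further subsequence we may take this to hold almost surely for all rational $s$. Convergence of moment generating functions then shows that $\langle e^{\ii\tilde U_1}(\Sigma_{12}+\ii\tilde U_2)\rangle$ approaches its value for a centred Gaussian vector with covariance $\Sigma$. That value is zero, by integration by parts. The expression is bounded in $L^2$, so the convergence also holds in $L^1$. Thus \eqref{contra} yields
\[
\epsilon\le\E|m_1\cdot m_2|/N+\E|m_2\cdot a|+o(1)\le C\big(\E|m_2|^2/N\big)^{1/2}+o(1).
\]
The squared mean of any law is at most twice its relative entropy with respect to the standard Gaussian. For the conditional law of $X_2$, this entropy is on average at most $I(X;Y)+O(\ln N)$, and the mutual information satisfies $I(X;Y)\le t\,\E|X|^2/2$. Hence $\epsilon\le C\sqrt\tau$, with $C$ independent of $\tau$. This is false for small $\tau$, and \eqref{width} is proved.

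\section*{Appendix D. Fields of Constant Modulus}

We prove that $\Gamma_N(b)\le\Gamma_N(m)+o(1)$, where $m=(\E b^2)^{1/2}$, uniformly for $m\le2$. For sums of independent binary fields this is in \cite[Theorem 1.4]{Ali}. The functional $\Gamma_N$ is Lipschitz in $L^1$. On constants it is even and convex, and so increases with the modulus. By truncation and compactness, it suffices to treat a fixed bounded $b$.

Apply the Hubbard--Stratonovich transformation and use polar coordinates in $\R^p$. With $d\theta$ the uniform measure on the unit sphere, put
\[
Q_N(r,b)=\frac1N\E\ln\int\prod_i\cosh(\beta b_i+r\,g_i\cdot\theta)\,d\theta .
\]
The logarithm concentrates and is $O(N)$-Lipschitz in $r$. Laplace's method gives $\Gamma_N(b)=\sup_r\{Q_N(r,b)-I(r)\}+o(1)$, where $r$ lies in a compact interval and $I$ does not depend on $b$. We may therefore fix $r$.

Give each site the field $m$ with probability $t$, and a copy of $b$ otherwise. The derivative of $Q_N$ in $t$ is
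\begin{equation}\label{der}
\varphi(\beta m)-\E\varphi(\beta b),\qquad \varphi(h)=\E\ln\langle\cosh(h+r\,g\cdot\theta)\rangle .
\end{equation}
Here $\langle\cdot\rangle$ is the Gibbs average over $\theta$ generated by $N-1$ sites, and $g$ is an independent standard Gaussian vector.

We use three standard facts from \cite{Pan}. First, the logarithm has fluctuations $O(\sqrt N)$, so one can add a Gaussian perturbation in $\theta$ that changes $Q_N$ by $o(1)$ and enforces the Ghirlanda--Guerra identities asymptotically, in probability over its parameters. Formula \eqref{der} remains valid with the perturbation. Second, every limiting overlap array satisfying these identities is a limit of arrays of finite Ruelle cascades. Third, $\varphi(h)$ is continuous in the law of the array, and for a cascade it is the solution of the Parisi equation with terminal value $\ln\cosh h$.

Such a solution is a concave function of $h^2$ \cite[section 2]{Ali}. Indeed, its third derivative in $h$ is odd, solves a linear parabolic equation, and is non-positive for $h>0$ at the terminal time. It keeps this sign by the maximum principle. Jensen's inequality now shows that \eqref{der}, averaged over the perturbation parameters, has a non-negative lower limit for every $t$. The derivative is bounded, so integration over $t$ gives $Q_N(r,b)\le Q_N(r,m)+o(1)$.

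\begin{thebibliography}{99}
\bibitem{Hop} Hopfield J J 1982 {\it Proc. Natl. Acad. Sci. USA} {\bf 79} 2554
\bibitem{AGS} Amit D J, Gutfreund H and Sompolinsky H 1987 {\it Ann. Phys.} {\bf 173} 30
\bibitem{SK} Sherrington D and Kirkpatrick S 1975 {\it Phys. Rev. Lett.} {\bf 35} 1792
\bibitem{Tal06} Talagrand M 2006 {\it Ann. Math.} {\bf 163} 221
\bibitem{CH} Carmona P and Hu Y 2006 {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 42} 215
\bibitem{NT} Nakanishi K and Takayama H 1997 {\it J. Phys. A: Math. Gen.} {\bf 30} 8085
\bibitem{TAP} Thouless D J, Anderson P W and Palmer R G 1977 {\it Phil. Mag.} {\bf 35} 593
\bibitem{Ple} Plefka T 1982 {\it J. Phys. A: Math. Gen.} {\bf 15} 1971
\bibitem{PP} Parisi G and Potters M 1995 {\it J. Phys. A: Math. Gen.} {\bf 28} 5267
\bibitem{Mai} Maillard A, Foini L, Lage Castellanos A, Krzakala F, M\'ezard M and Zdeborov\'a L 2019 arXiv:1906.08479
\bibitem{Ali} Ali A, Boursier J, Chen H-B, Ho F-H, Issa V and Mourrat J-C 2026 {\it Free energy of the Hopfield model} arXiv:2611.03306
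\bibitem{CCM} Camilli F, Contucci P and Mingione E 2026 {\it The solution of the Hopfield model with Gaussian patterns} arXiv:2610.32618
\bibitem{OAI} OpenAI 2026 {\it All-temperature pressure for orthogonally invariant Ising spin glasses} preprint, github.com/openai/math
\bibitem{Fan} Fan Z, Misiakiewicz T, Wang L and Wen G G 2026 arXiv:2607.10102
\bibitem{DMS} Dembo A, Montanari A and Sen S 2017 {\it Ann. Probab.} {\bf 45} 1190
\bibitem{BZ} Bai Z and Zhou W 2008 {\it Statist. Sinica} {\bf 18} 425
\bibitem{Yas} Yaskov P 2016 {\it Electron. Commun. Probab.} {\bf 21} no 73
\bibitem{Tal98} Talagrand M 1998 {\it Probab. Theory Relat. Fields} {\bf 110} 177
\bibitem{vH} van Hemmen J L, Grensing D, Huber A and K\"uhn R 1986 {\it Z. Phys.} {\bf B65} 53
\bibitem{MS} Montanari A and Saeed B 2022 arXiv:2202.08832
\bibitem{Wen} Wen G G, Hu H, Lu Y M, Fan Z and Misiakiewicz T 2025 arXiv:2512.03325
\bibitem{El18} Eldan R 2018 {\it Geom. Funct. Anal.} {\bf 28} 1548
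\bibitem{El20} Eldan R 2020 {\it Probab. Theory Relat. Fields} {\bf 176} 737
\bibitem{FK} Frieze A and Kannan R 1999 {\it Combinatorica} {\bf 19} 175
\bibitem{RV} Rudelson M and Vershynin R 2007 {\it J. ACM} {\bf 54} 21
\bibitem{LT} Ledoux M and Talagrand M 1991 {\it Probability in Banach Spaces} (Berlin: Springer)
\bibitem{Pan} Panchenko D 2013 {\it The Sherrington--Kirkpatrick Model} (New York: Springer) chapters 1--3
\end{thebibliography}

\end{document}
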